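# Minimax Rates for Non-Crossing Quantile Regression under Arbitrary Independent Censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Censored non-crossing quantile networks estimate $K$ conditional survival quantiles at once. For $\beta$-Hölder quantiles in dimension $p$, their known excess-risk rate is $(N/\log N)^{-\beta/(2\beta+p)}$. It requires fixed $K$ and a censoring survival function bounded away from zero. We determine the minimax excess risk for every $K$ and every independent censoring law, to within at most one logarithm and without density assumptions. Under positivity the rate is $N^{-\beta/p}$ for $\beta<p/2$, and $N^{-1/2}K^{-(1-p/(2\beta))}+N^{-2\beta/(2\beta+p)}$ for $\beta>p/2$. If the censoring survival function vanishes to order $\alpha$ at the end of the prediction range, the term $N^{-\beta/(\alpha\beta+p)}$ is added. Apart from explicit boundary cases, these rates hold without logarithms. Smoothness-constrained Kolmogorov–Arnold, Transformer and hybrid networks attain them without knowing the censoring law. We also sharpen the finite-sample bound for general classes.

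## 1. Introduction

Conditional quantiles of an event time describe early and late prognosis separately, and they can remain identifiable when follow-up is too short to identify a mean. Classical methods model them through a linear predictor (Ying, Jung and Wei, 1995; Peng and Fine, 2009). Neural methods allow more flexible covariate effects (Jia and Jeong, 2022; Pearce et al., 2022).

Huang et al. (2026), cited below as [H], introduced the censored non-crossing quantile (CNQ) framework. It minimizes a Kaplan–Meier-weighted check loss over networks with ordered outputs. They prove an estimation bound that covers all levels jointly, and derive the rate $(N/\log N)^{-\beta/(2\beta+p)}$ for Kolmogorov–Arnold (KAN) and Transformer sieves.

That theory has no accompanying lower bound, and its rates treat the number of levels as fixed. It also assumes that the censoring survival function is bounded below, and uniformly well estimated, on the whole event-time support. As [H] point out, this excludes uniform censoring of an unbounded event time.

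We make three contributions. First, we localize the estimation bound of [H] and remove its assumption on the Kaplan–Meier error. Second, in our main result, we give upper and lower bounds on the minimax risk for each censoring law and each $K$. Under positivity, the resulting exponent is strictly larger than $\beta/(2\beta+p)$ for all $\beta$ and $p$. Third, we show that all three CNQ backbones attain the upper bound, with no gap between quantiles and no upper limit on $\beta$.

## 2. Setting and Motivation

### 2.1. Data and Risk

We observe $N$ independent copies of $(X,Y,\delta)$, where $Y=\min(T,C)$, $\delta=\mathbb I\{T\le C\}$ and $T,C>0$. Put $V=\log T$, assume $\mathbb E|V|<\infty$, and write $G(u^-)=\mathbb P(C\ge u)$. Let $q=(q_1,\dots,q_K)$ be conditional quantiles of $V$ at levels $\tau_1<\dots<\tau_K$. With $\rho_\tau(a)=a(\tau-\mathbb I\{a<0\})$, the risk and excess risk are

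$$
L(f)=\frac1K\sum_{k=1}^K\mathbb E\rho_{\tau_k}\{V-f_k(X)\},\qquad \mathcal E(f)=L(f)-L(q).
$$

Predictions take values in a fixed envelope $[-M,M]$.

### 2.2. Motivation: What Limits Joint Quantile Estimation?

Without a lower bound on the conditional density, the risk at one level can be nearly flat. At any given time, however, the conditional distribution function is close to only a few of the $\tau_k$. The averaged risk therefore gains curvature as $K$ grows. Censoring works in the opposite direction, since late times are seen in few subjects. This leads to three questions.

- **(Q1)** What is the optimal rate under positivity?
- **(Q2)** How does it depend on the number of levels?
- **(Q3)** What happens when positivity fails?

## 3. Methodology

### 3.1. Existing Work

Let $\widehat G$ be the Kaplan–Meier estimator of $G$, with events preceding censorings at ties. Set $\widehat w_i=\delta_i/\{N\widehat G(Y_i^-)\}$. The estimator $\widehat f_N$ of [H] minimizes

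$$
\widehat L_N(f)=\frac1K\sum_{k,i}\widehat w_i\,\rho_{\tau_k}\{\log Y_i-f_k(X_i)\}
$$

over a class $\mathcal F_N$. Their assumption (A2) requires $G(\cdot^-)\ge G_\star>0$ on the event-time support. It also postulates a bound $\kappa_N(\eta)$ on the uniform error of $\widehat G$ there, failing with probability at most $c_Ge^{-\eta}$. Earlier finite-sample results for such weights also use positivity (Goldberg, 2019; Ausset, Clémençon and Portier, 2019).

For uncensored data, Madrid Padilla, Tansey and Chen (2022) obtain near-optimal network rates under conditions on the conditional law near the quantile. Shen et al. (2025) state the bound $K^2(\log N)^7N^{-2\beta/(2\beta+p)}$ for non-crossing networks under a local quadratic condition. Rates for the continuous ranked probability score (CRPS) and related scores are given by Pic et al. (2023), Madrid Padilla, Madrid Padilla and Chatterjee (2025), and Kunkel, Trabs and Gneiting (2026). These works place regularity on the conditional distribution itself.

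**What is new relative to these results.** We assume smoothness only of the $K$ target curves, and we identify the joint effect of $K$ and the censoring law. For fixed $K$ without censoring, our upper bound reduces to the classical entropy rate for a Lipschitz loss.

### 3.2. One-Sided Weighting and the Smoothness Envelope

In the identity $\rho_\tau(v-y)=\tau v+(y-v)_+-\tau y$, the last term does not involve the event time and needs no weighting. Let $\widetilde f_N$ minimize

$$
\widetilde L_N(f)=\frac1K\sum_{k,i}\Big[\widehat w_i\{f_k(X_i)-\log Y_i\}_+-\frac{\tau_k}{N}f_k(X_i)\Big]
$$

over $\mathcal F_N$. This objective integrates the estimating function of Peng and Fine (2009). Throughout, minimizers are assumed to exist, and estimators and suprema are assumed measurable.

Put $m=\lceil\beta\rceil-1$. Let $\mathcal H$ consist of the $m$ times continuously differentiable $g:[0,1]^p\to[-M,M]$ whose derivatives of order $m$ are $(\beta-m)$-Hölder, with constant $B$ in the maximum norm. The model $\mathcal M$ contains every law of $(X,V)$ with $X\in[0,1]^p$ that has an ordered quantile vector in $\mathcal H^K$. The design is arbitrary, and $V$ may have atoms or unbounded support.

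Let $\mathcal P$ be the space of polynomials of degree at most $m$, and put $D=\dim\mathcal P$. Let $\mathcal D_j$ be the partition of $[0,1]^p$ into cubes of side $2^{-j}$, and let $J$ be the least integer with $2^{Jp}\ge N$. With $B'=e^pB+1$, define the *smoothness envelope*

$$
\mathcal S_N=\Big\{g:\ |g|\le M,\ \ \min_{\pi\in\mathcal P}\sup_Q|g-\pi|\le B'2^{-j\beta}\ \text{ for all }Q\in\mathcal D_j,\ 0\le j\le J\Big\}.
$$

By Taylor's theorem, $\mathcal S_N$ contains every $[-M,M]$-valued function within $2^{-J\beta}$ of a member of $\mathcal H$.

We call $\mathcal F_N$ *admissible* if it consists of ordered vectors in $\mathcal S_N^K$ and approximates every ordered vector in $\mathcal H^K$ uniformly within $N^{-\beta/p}$.

## 4. Theoretical Guarantees

We use two standing assumptions.

- **(A1)** $C$ is independent of $(T,X)$.
- **(L)** $\tau_{k+1}-\tau_k\ge\lambda/K$ for $0\le k\le K$, where $\tau_0=0$, $\tau_{K+1}=1$ and $\lambda\in(0,1)$.

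Assumption (A1) is that of [H]. Every fixed set of levels satisfies (L), and $\tau_k=k/(K+1)$ does so with $\lambda=1/2$ for all $K$. Statements about $\widehat f_N$ also use the positivity part of (A2):

- **(A2′)** $G(T^-)\ge G_\star>0$ almost surely.

Statements about $\widetilde f_N$ involve the censoring law through

$$
n(t)=N\,\mathbb P\{\log C\ge M(1-t)\},\qquad 0\le t\le1 .
$$

Our first result concerns any class with envelope $M$. It covers two cases.

1. Assumption (A2′) holds, $\check f=\widehat f_N$, $t=0$ and $n=NG_\star$.
2. The censoring law is arbitrary, $\check f=\widetilde f_N$, $t\in[0,1]$ and $n=n(t)>0$.

Put $\chi^2=\sum_i\widehat w_i\{1-\widehat G(Y_i^-)/G(Y_i^-)\}^2$. In case 2, this is computed with $T$ replaced by $T\wedge e^{M(1-t)}$.

Let $f^\star$ minimize $L$ over $\mathcal F_N$, and put $\mathcal A_N=\mathcal E(f^\star)$. Suppose that, almost surely, $\mathcal F_N$ contains a $u$-net of log-cardinality at most $H(u)$ for every $u>0$, in the metric

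$$
d(f,f')^2=\frac1{nK}\sum_{k,i}\{f_k(X_i)-f_k'(X_i)\}^2 .
$$

Here $H$ is deterministic and nonincreasing. Set $\mathcal J(r)=\inf_{0<a\le r}\{a+n^{-1/2}\int_a^r\sqrt{H(u)}\,du\}$.

**Theorem 4.1 (Localized estimation error).** *Let $0<r\le2M$ and $\eta,\kappa>0$, and put $\varepsilon^2=\{H(r)+\eta\}/n+\kappa^2$. In either case, with probability at least $1-2e^{-\eta}-\mathbb P(\chi>\kappa)$,*

$$
L(\check f)-L(f^\star)\le C\Big[Mt+\mathcal J(r)+\min\Big\{M\varepsilon,\ \Big(\frac MK+\sqrt{\frac{M\mathcal A_N}\lambda}+r\Big)\varepsilon+\frac{M\varepsilon^2}\lambda\Big\}\Big],
$$

*where $C$ is universal. Moreover, $\mathbb E\chi^2\le1/n$.*

This contains [H, Theorem 4.1]. Their Frobenius entropy bound $A_N/u^2$ gives $H(u)=4A_N/(nKu^2)$, and $\chi\le\kappa_N(\eta)/G_\star$ on their Kaplan–Meier event. With $r=2M$ and $e_N=\sqrt{A_N}/(NG_\star\sqrt K)$, our bound is at most

$$
C\Big[e_N\{1+\log_+(M/e_N)\}+M\sqrt{\eta/(NG_\star)}+M\kappa_N(\eta)/G_\star\Big].
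$$

The last two terms improve theirs by factors $\sqrt{G_\star}$ and $G_\star$.

Localization gains more for smaller classes. If $H(M/N)=O(P_0\log N)$, as for networks with $P_0$ bounded parameters, then for $t=0$

$$
\mathcal E(\check f)\le2\mathcal A_N+O_{\mathbb P}\big\{K^{-1}\sqrt{P_0\log N/n}+P_0\log N/n\big\}.
$$

The joint entropy of $K$ Hölder curves grows with $K$, so the optimal rate needs a different argument. Put $\gamma=p/\beta$. Define $\psi_K(\nu)=1$ for $\nu\le1$, and for $\nu>1$

$$
\psi_K(\nu)=\begin{cases}\max\{\nu^{-1/2}K^{-(1-\gamma/2)},\ \nu^{-2/(2+\gamma)}\},&\gamma<2,\\ \nu^{-1/\gamma},&\gamma\ge2.\end{cases}
$$

Finally, let

$$
\Psi_N(t)=t\,\psi_K\{t^\gamma n(t)\},\qquad \Psi_N^\star=\sup_{0<t\le1}\Psi_N(t).
$$

**Theorem 4.2 (Minimax excess risk for an arbitrary censoring law).** *Let $\mathcal F_N$ be admissible. There are $c,C>0$, depending only on $(\beta,p,B,M,\lambda)$, such that for all $N,K\ge1$ and every censoring law,*

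$$
c\Psi_N^\star\le\inf_{\bar f}\sup_{\mathcal M}\mathbb E\,\mathcal E(\bar f)\le\sup_{\mathcal M}\mathbb E\,\mathcal E(\widetilde f_N)\le C\begin{cases}\Psi_N^\star,&\gamma>2,\\ \Psi_N^\star\log(2N),&\gamma=2,\\ \sum_{l\ge0}\Psi_N(2^{-l}),&\gamma<2.\end{cases}
$$

*The infimum is over all estimators, including those that know $G$. The right side is always at most $C\Psi_N^\star\log(2N)$.*

*For laws in $\mathcal M$ that satisfy (A2′), the original objective gives $\mathbb E\,\mathcal E(\widehat f_N)\le C\psi_K(NG_\star)$, with an extra factor $\log(2N)$ if $\gamma=2$.*

The proof splits the prediction range into dyadic layers. Within a layer, the ordering of the outputs lets us sort the $K$ levels into few blocks on most cubes. The stochastic cost of a block does not depend on how many levels it contains. Appendices C and D give the details.

**Corollary 4.3 (Explicit rates).**

*(a) If $\mathbb P(C\ge e^M)\ge G_\star$ and $\gamma\ne2$, then $\sup_{\mathcal M}\mathbb E\,\mathcal E(\widetilde f_N)\le C\psi_K(NG_\star)$. This order is minimax over such censoring laws, uniformly in $(N,K,G_\star)$.*

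*(b) If $n(t)\asymp Nt^\alpha$ on $(0,1]$ for some $\alpha\ge0$, then the minimax risk has order*

$$
N^{-\beta/(\alpha\beta+p)}+\psi_K(N),
$$

*uniformly in $K$, and $\widetilde f_N$ attains it. When $\gamma$, $\gamma+\alpha$ or $\gamma+2\alpha$ equals $2$, this holds up to a factor $\log(2N)$.*

For example, take $\beta=p$ under positivity. The exponent in [H] is $1/3$. The optimal exponent is $1/2$ for fixed $K$, and it rises to $2/3$ once $K\ge N^{1/3}$. Uniform censoring on $[0,e^M]$ has $\alpha=1$. For every $\alpha<2$, the rate in (b) is polynomially faster than the rate [H] obtain under positivity.

**Theorem 4.4 (Excess-risk rates for the CNQ architectures).** *Consider two-layer cubic-spline KAN-CNQ, or Trans-CNQ or TransKAN-CNQ with model width at least two and the flattened ReLU readout. For every $\beta>0$, there are widths, grid sizes and coefficient bounds, polynomial in $NK$, for which the networks with outputs in $\mathcal S_N^K$ form an admissible class. Hence Theorem 4.2 and Corollary 4.3 apply to all three architectures.*

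**Remark 4.5 (Scope of the bounds).** Theorem 4.1 applies to the classes of [H] unchanged. Theorems 4.2 and 4.4 replace their output envelope by the stronger constraint $\mathcal S_N$, which uses $(\beta,B,M)$. We do not claim these rates for sieves without that constraint. As in [H], optimization is ideal and censoring does not depend on covariates.

## 5. Discussion

Theorem 4.2 answers the questions of Section 2.2.

- **(Q1)** For fixed $K$, the optimal exponent under positivity is $\min(1/2,\beta/p)$.
- **(Q2)** Under positivity, additional levels give a polynomial gain exactly when $\beta>p/2$. The gain saturates at $K\asymp(NG_\star)^{\beta/(2\beta+p)}$.
- **(Q3)** Without positivity, the risk is governed by the hardest terminal window of the prediction range, as measured by $\Psi_N^\star$.

A logarithmic gap remains at $\beta=p/2$, and for censoring laws under which many windows are equally hard. Adaptation to $\beta$ and covariate-dependent censoring are not treated here.

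## Appendix A. Technical Results

Let $P$ be the law of $(X,V)$ and $\|\cdot\|$ the $L_2(P)$ norm. We say that a sample has *effective size* $n\in(0,N]$ if $G(T^-)\ge n/N$ almost surely. Put $w_i=\delta_i/\{NG(Y_i^-)\}$ and

$$
P_N^Gh=\sum_iw_ih(X_i,V_i),\qquad \widehat P_Nh=\sum_i\widehat w_ih(X_i,V_i).
$$

For such a sample, $w_i\le1/n$ and $\mathbb EP_N^Gh=Ph$.

**Lemma A.1 (Kaplan–Meier weights).** *Always $\widehat P_N1\le1$. For a sample of effective size $n$, we have $\mathbb E\chi^2\le1/n$, and every $h$ with $|h|\le b$ satisfies*

$$
|(\widehat P_N-P_N^G)h|\le\min\{b\chi,\ \chi(P_N^Gh^2)^{1/2}+b\chi^2\}.
$$

*Proof.* We use a discrete form of the product-limit martingale (see Gill, 1983). Condition on the $(X_i,T_i)$ and relabel so that $T_1\le\dots\le T_N$. Put

$$
g_i=G(T_i^-),\qquad r_i=\#\{j\ge i:C_j\ge T_i\},\qquad m_i=r_i-\delta_i,\qquad \widehat g_i=\widehat g_{i-1}\frac{r_i}{m_{i-1}},
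$$

with $m_0=N$, $g_0=\widehat g_0=1$ and $0/0=0$. The Kaplan–Meier factors on $[T_{i-1},T_i)$ telescope to $r_i/m_{i-1}$, so $\widehat g_i=\widehat G(T_i^-)$ whenever $\delta_i=1$. While $r_i>0$, we have $(\delta_i+m_i)/\widehat g_i=m_{i-1}/\widehat g_{i-1}$. Summing gives $\sum_i\widehat w_i\le1$.

Given the indicators $\mathbb I\{C_j\ge T_l\}$ for $l<i$ and $j\ge l$, the count $r_i$ is binomial with parameters $m_{i-1}$ and $g_i/g_{i-1}$. Its first moment gives $\mathbb E\widehat g_i/g_i\le1$ by induction. Its second moment then gives

$$
\mathbb E\frac{(\delta_i+m_i)\widehat g_i}{g_i^2}\le\mathbb E\frac{m_{i-1}\widehat g_{i-1}}{g_{i-1}^2}+\frac1{g_i}-\frac1{g_{i-1}} .
$$

Hence $\sum_i\mathbb E\,\delta_i\widehat g_i/g_i^2\le N+N/n$. Since

$$
\chi^2=\sum_i\widehat w_i-2\sum_iw_i+\frac1N\sum_i\frac{\delta_i\widehat g_i}{g_i^2},
$$

we obtain $\mathbb E\chi^2\le1/n$.

Cauchy–Schwarz gives $|(\widehat P_N-P_N^G)h|\le\chi(\widehat P_Nh^2)^{1/2}\le b\chi$. Applied to $h^2$, it gives $\widehat P_Nh^2\le P_N^Gh^2+b\chi(\widehat P_Nh^2)^{1/2}$. Therefore $(\widehat P_Nh^2)^{1/2}\le(P_N^Gh^2)^{1/2}+b\chi$, which proves the other bound. ∎

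The next lemma is a finite-grid counterpart of the quantile representation of the CRPS (Gneiting and Ranjan, 2011). Let $F(z\mid x)$ be the conditional distribution function of $V$. Let $\mathcal K(x,z)$ be the set of $k$ for which $z$ lies strictly between $f_k(x)$ and $q_k(x)$. Put

$$
m_f(x,z)=\frac{|\mathcal K(x,z)|}K,\qquad e_f(x,z)=\frac1K\sum_{k\in\mathcal K(x,z)}|F(z\mid x)-\tau_k| .
$$

**Lemma A.2 (Curvature from multiple levels).** *We have $\mathcal E(f)=\mathbb E\int e_f(X,z)\,dz$ and $m_f\le1/K+2\sqrt{e_f/\lambda}$.*

*Proof.* The conditional excess risk at level $k$ is $\int_{q_k}^{f_k}\{F(z\mid x)-\tau_k\}\,dz$, and its integrand has the sign of $z-q_k$ or vanishes. This proves the identity. By (L), at most $1+2yK/\lambda$ levels lie within $y$ of $F(z\mid x)$. Therefore

$$
e_f\ge\int_0^\infty(m_f-1/K-2y/\lambda)_+\,dy=\frac\lambda4(m_f-1/K)_+^2 .\qquad∎
$$

**Reduction to contrasts.** Fix an interval $I$ and a reference vector $f^\circ$. An *$I$-contrast* is a family

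$$
h_f(x,v)=\frac1K\sum_k\int_{f_k^\circ(x)}^{f_k(x)}\mathbb I_I(z)\,\zeta_k(z,v)\,dz,
$$

where $\zeta_k(z,v)=b_k\mathbb I\{v\le z\}+b_k'\mathbb I\{v>z\}$ with $|b_k|,|b_k'|\le1$.

The error of $\widehat L_N(f)-\widehat L_N(f^\circ)$ as an estimate of $L(f)-L(f^\circ)$ is $(\widehat P_N-P)h_f$, with $I=[-M,M]$ and $\zeta_k=\mathbb I\{v\le z\}-\tau_k$.

For $\widetilde L_N$, the corresponding error is additive over any partition of $[-M,M]$ into intervals. An interval $I$ contributes two terms, whose sum is at most $4|I|$ in absolute value.

- The first is $(\widehat P_N-P)h_f$ with $\zeta_k=\mathbb I\{v\le z\}$. If $\sup I\le M(1-t)$, it is unchanged when $T$ is replaced by $T\wedge e^{M(1-t)}$. Indeed, earlier events keep their weights, and $h_f(x,v)=0$ for $v\ge M(1-t)$.
- The second has $\zeta_k=-\tau_k$ and uses the ordinary empirical measure. That measure is $\widehat P_N$ for an uncensored sample, for which $\chi=0$.

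Thus, when $\sup I\le M(1-t)$ and $n(t)>0$, both terms are contrast deviations for samples of effective size $n(t)$.

**Standard inequalities.** Besides symmetrization and chaining, we use the following facts.

- **(I1)** If $Z=\sup_a\sum_i\xi_ia_i$, with independent signs $\xi_i$ and $\sum_ia_i^2\le v$, then $\log\mathbb Ee^{\mu(Z-\mathbb EZ)}\le C\mu^2v$ for $\mu\ge0$ (Boucheron, Lugosi and Massart, 2013, Chapter 6).
- **(I2)** Let $Z$ be the supremum of the absolute values of countably many sums of centered functions of i.i.d. observations. If the summands are bounded by $b$ and each sum has variance at most $v$, then $Z\le C(\mathbb EZ+\sqrt{vy}+by)$ with probability at least $1-e^{-y}$ (Talagrand's inequality; ibid., Chapter 12).
- **(I3)** For a VC-subgraph class with envelope $F_0$, the expected uniform deviation of $N$-sample means is at most $C(\mathbb EF_0^2/N)^{1/2}$. The constant depends only on the VC index (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).
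- **(I4)** Let $\pi\ne0$ be a polynomial of degree at most $m'$, where $m'\ge1$, and let $R\subset\mathbb R^p$ be a cube. Then $\{x\in R:|\pi(x)|\le\epsilon\sup_R|\pi|\}$ has relative volume at most $4p\,\epsilon^{1/m'}$ (Brudnyi and Ganzburg, 1973).

## Appendix B. Proof of Theorem 4.1

We use the offset symmetrization of Liang, Rakhlin and Sridharan (2015). Let $h_f$ be a contrast with reference $f^\star$, for a sample of effective size $n$. Fix $0<\theta\le1/(8M)$ and put

$$
a_f=\frac1K\sum_k|f_k-f_k^\star|,\qquad g_f=h_f-2\theta a_f^2 .
$$

Then $|h_f|\le a_f\le2M$, $|g_f|\le2a_f$ and $P_N^G(g_f-g_{f'})^2\le4d(f,f')^2$.

*Step 1: estimated weights.* Define $\Omega=\sup_f\{(P-P_N^G)g_f-\theta(P+P_N^G)a_f^2\}$. By Lemma A.1,

$$
(P-\widehat P_N)h_f\le(P-P_N^G)h_f+\theta P_N^Ga_f^2+\frac{\chi^2}{2\theta}\le\Omega+3\theta Pa_f^2+\frac{\chi^2}{2\theta}. \tag{1}
$$

*Step 2: symmetrization.* Put $Z_f=\sum_i\xi_iw_ig_f(X_i,V_i)$ and $\Omega_0=\sup_f(Z_f-\theta P_N^Ga_f^2)$. The offset is invariant under exchanging observations with an independent copy of the sample. Jensen's inequality and Cauchy–Schwarz therefore give $\mathbb Ee^{\mu\Omega}\le\mathbb Ee^{2\mu\Omega_0}$ for $\mu\ge0$.

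Let $\bar f$ be the point nearest to $f$ in an $r$-net. Since $P_N^Ga_f^2\ge\frac12P_N^Ga_{\bar f}^2-r^2$, we have $\Omega_0\le\Omega_1+\Omega_2+\theta r^2$, where

$$
\Omega_1=\max_{\bar f}\Big(Z_{\bar f}-\frac\theta2P_N^Ga_{\bar f}^2\Big),\qquad \Omega_2=\sup_f(Z_f-Z_{\bar f}).
$$

*Step 3: entropy bounds.* Take $\mu=c\theta n$ with $c\le1/16$. Conditionally on the data,

$$
\mathbb E_\xi e^{4\mu\Omega_1}\le\sum_{\bar f}\exp\{(32\mu^2/n-2\mu\theta)P_N^Ga_{\bar f}^2\}\le e^{H(r)} .
$$

Write $W=\sum_iw_i$. The increments of $Z_f$ are sub-Gaussian with variance factor $4d^2/n$, and they are bounded by $2\sqrt W\,d$. Truncated chaining gives $\mathbb E_\xi\Omega_2\le C(1+W)\mathcal J(r)$. By (I1),

$$
\log\mathbb E_\xi e^{4\mu\Omega_2}\le C\mu\{(1+W)\mathcal J(r)+\theta r^2\}.
$$

We have $\mathbb Ee^{yW}\le e^{2y}$ for $0\le y\le n$, and $\theta\mathcal J(r)\le\theta r\le1/4$. For a small enough universal $c$, Cauchy–Schwarz thus yields $\log\mathbb Ee^{\mu\Omega}\le H(r)+C\mu\{\mathcal J(r)+\theta r^2\}$. With probability at least $1-e^{-\eta}$,

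$$
\Omega\le C\big[\mathcal J(r)+\theta r^2+\{H(r)+\eta\}/(\theta n)\big].
$$

*Step 4: conclusion.* Put $R=L(\check f)-L(f^\star)$. In case 1, apply (1) once. In case 2, apply it to the two terms for $I=[-M,M(1-t)]$, and bound the remaining interval by $4Mt$. Since $\check f$ minimizes its objective, with the stated probability

$$
R\le4Mt+6\theta Pa_{\check f}^2+C\{\mathcal J(r)+\theta r^2+\varepsilon^2/\theta\}.
$$

If $\varepsilon\le1$, the choice $\theta=\varepsilon/(8M)$ gives the first bound in the minimum. If $\varepsilon>1$, that bound follows from $R\le2M$.

For the second bound, put $\varrho=M/K+\sqrt{M\mathcal A_N/\lambda}$. Since $a_f\le\int_{-M}^M(m_f+m_{f^\star})\,dz$, Lemma A.2 gives $\|a_{\check f}\|\le6\varrho+\sqrt{8MR/\lambda}$. Take $\theta=\min\{\lambda/(192M),\varepsilon/(\varrho+r)\}$ and absorb $R/2$ on the left.

Both bounds are deterministic, so we may use the choice of $\theta$ that gives the smaller one. ∎

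## Appendix C. Proof of the Upper Bounds in Theorem 4.2

After dividing log-times by $M$ and renaming constants, we may assume $M=1$. Contrasts have reference $q$, and $f$ ranges over ordered vectors in $\mathcal S_N^K$. Define

$$
d_t(y,y')=|\min(1-y,t)-\min(1-y',t)|,\qquad a_{f,t}=\frac1K\sum_kd_t(f_k,q_k)=\int_{1-t}^1m_f\,dz .
$$

Put $\mathcal E_t(f)=\mathbb E\int_0^t(u/t)^{1/2}e_f(X,1-u)\,du$. Lemma A.2, Cauchy–Schwarz and a geometric sum give, for every $t>0$,

$$
\|a_{f,t}\|\le t/K+\sqrt{8t\,\mathcal E_t(f)/\lambda},\qquad \sum_{l\ge0}\mathcal E_{2^{-l}t}(f)\le4\mathcal E(f). \tag{2}
$$

### C.1. Polynomial approximation and blocks of levels

Following Kolmogorov and Tikhomirov (1959), we assign to $g\in\mathcal S_N$ and $j\le J$ a piecewise polynomial $g^{[j]}$ on $\mathcal D_j$ such that

$$
\|g-g^{[j]}\|_\infty\le2B'2^{-j\beta},\qquad \log\#\{g^{[j]}:g\in\mathcal S_N\}\le C2^{jp}. \tag{3}
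$$

Start from $g^{[-1]}=0$. On $Q\in\mathcal D_j$, the best polynomial for $g$ differs from $g^{[j-1]}$ by an element of the ball of radius $C2^{-j\beta}$ in $(\mathcal P,\sup_Q|\cdot|)$. Round that difference to a fixed $B'2^{-j\beta}$-net of the ball. The net has boundedly many points, which proves (3) by induction.

In Sections C.1–C.3, fix $0<t\le2$, an interval $I\subset[1-t,1]$, and $0\le j\le J$ with $s:=2^{-j\beta}\le t$. Set

$$
c_0=1+2B',\qquad c_1=2^{D+4}c_0,\qquad c_2=(c_0+1)c_1^2 .
$$

For an ordered $g\in\mathcal S_N^K$, put

$$
u_k=1+(1-g_k)/t,\qquad U_k=c_0+(1-g_k^{[j]})/t .
$$

Then $u_1\ge\dots\ge u_K\ge1$ and $u_k\le U_k\le2c_0u_k$.

Call level $k$ *active* on $Q\in\mathcal D_j$ if $\inf_Qu_k\le c_0+c_2$. Let $L_Q(g)$ be the maximum of $\sup_Qu_k$ over the active levels, or $1$ if there are none.

**Lemma C.1 (Few blocks on most cubes).**

*(a) The active levels on $Q$ split into at most $2+D\log_2L_Q(g)$ blocks, within each of which $U_k\le(c_1/2)U_{k'}$ on $Q$ for all $k,k'$.*

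*(b) We have $\sum_{Q\in\mathcal D_j}\{1+\log L_Q(g)\}^{10}\le C2^{jp}$.*

*Proof.* (a) The sets $\mathcal B_k=\{\pi\in\mathcal P:|\pi|\le u_k\text{ on }Q\}$ are nested symmetric convex bodies. For active levels, their volumes differ by a factor of at most $L_Q(g)^D$. Group these levels by $\lfloor\log_2\operatorname{vol}\mathcal B_k\rfloor$.

Suppose $\mathcal B'\subset\mathcal B$ belong to one group. We claim that $\mathcal B\subset2^{D+2}\mathcal B'$. Otherwise, choose $\pi\in\mathcal B\setminus2^{D+2}\mathcal B'$. The sets $i2^{-D-2}\pi+\frac12\mathcal B'$, for $0\le i\le2^{D+1}$, are disjoint subsets of $\mathcal B$. Their total volume exceeds $2\operatorname{vol}\mathcal B'$, a contradiction.

Since $U_k/(2c_0)\in\mathcal B_k$, the claim gives $U_k\le2^{D+3}c_0u_{k'}\le(c_1/2)U_{k'}$.

(b) It suffices to show that the proportion of cubes with $L_Q(g)\ge L$ is at most $CL^{-c}$. Call these cubes steep. Since $u_k\le3\cdot2^{j\beta}$, we may assume $\max(3,4B'^2)\le L\le3\cdot2^{j\beta}$. Put $i=\lfloor(2\beta)^{-1}\log_2(L/3)\rfloor\le j$.

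Fix $R\in\mathcal D_{j-i}$ containing a steep cube. Let $k$ be the largest level that witnesses steepness in $R$. Then $\sup_Ru_k\ge L$. By the ordering, $\inf_Qu_k\le c_0+c_2$ on every steep $Q\subset R$.

Since $g_k\in\mathcal S_N$, some $\pi\in\mathcal P$ satisfies $|u_k-\pi|\le B'2^{i\beta}\le B'\sqrt L$ on $R$. Thus $\sup_R|\pi|\ge L/2$. By equivalence of norms on $\mathcal P$, the oscillation of $\pi$ on each $Q\subset R$ is at most $C2^{-i}\sup_R|\pi|$. Hence, throughout the steep cubes in $R$,

$$
|\pi|\le C\{L^{-1/2}+L^{-1/(2\beta)}\}\sup_R|\pi| .
$$

Now apply (I4) with $m'=\max(m,1)$. ∎

### C.2. Concentration on one cube

In Sections C.2–C.3, the sample has effective size $n$. Fix $Q$ and a bounded weight $\omega\ge0$ that vanishes off $Q$. Let $b(x)$ be the Euclidean norm of the vector of values at $x$ of an $L_2(P)$-orthonormal basis of $\omega\mathcal P$. Then $Pb^2\le D$. Outside a single null set, $\omega|\pi|\le b\|\omega\pi\|$ for all $\pi\in\mathcal P$.

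It follows that $\|\omega\pi\|\le P(b\,\omega|\pi|)$. Summing gives the classical finite-dimensional inequality

$$
\sum_k\|\omega\pi_k\|\le\sqrt D\,\Big\|\sum_k\omega|\pi_k|\Big\|, \tag{4}
$$

valid for any number of polynomials $\pi_k\in\mathcal P$.

**Lemma C.2.** *Consider a fixed countable family of functions $h=\mathbb I_Q\int_{\pi'(x)}^{\pi(x)}\mathbb I_I(z)\zeta_k(z,v)\,dz$, with $\pi,\pi'\in\mathcal P$ and $|h|\le c_2\omega|\pi-\pi'|$. For $y\ge1$, with probability at least $1-2e^{-y}$, every member satisfies*

$$
|(\widehat P_N-P)h|\le C\{\varepsilon\|\omega(\pi-\pi')\|+t\varepsilon^2\},\qquad \varepsilon=\chi+\sqrt{y/n}.
$$

*Proof.* Put $r=\|\omega(\pi-\pi')\|$, so that $|h|\le\min(t,c_2rb)$. We may assume $r>0$. Let $A=\{b^2>n/y\}$.

The variables $nw_i\min\{yb(X_i)^2/n,1\}$ are independent and lie in $[0,1]$. Their means sum to at most $Dy$. By the exponential Markov inequality, their sum is at most $(2D+1)y$ with probability at least $1-e^{-y}$. On that event,

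$$
|(P_N^G-P)(h\mathbb I_A)|\le Cty/n,\qquad P_N^Gh^2\le C(r^2+t^2y/n).
$$

On $Q\times\mathbb R$, each scalar multiple of $h$ is piecewise a member of the finite-dimensional space $\mathcal P+\mathbb Rv$. The pieces are determined by the signs of boundedly many members of that space. These multiples therefore form a VC-subgraph class of bounded index. This remains true after multiplication by the fixed function $\delta\,\mathbb I_{A^c}/G(T^-)$ (van der Vaart and Wellner, 1996, Lemmas 2.6.15–2.6.18).

By (I3), $Z=\sup_h|(P_N^G-P)(h\mathbb I_{A^c}/r)|$ has mean at most $C/\sqrt n$. Its summands are bounded by $C/\sqrt{ny}$, and each sum has variance at most $C/n$. By (I2), $Z\le C\sqrt{y/n}$ with probability at least $1-e^{-y}$. Lemma A.1 now passes from $P_N^G$ to $\widehat P_N$. ∎

### C.3. A deviation bound free of $K$

**Proposition C.3.** *Let $j\le J'\le J$. There are nonnegative random variables $\Xi$ and $Z$ such that, for all $f$,*

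$$
|(\widehat P_N-P)h_f|\le\Xi(\|a_{f,c_2t}\|+s)+t\Xi^2+Z,
$$

*and*

$$
\mathbb E\Xi^2\le\frac{C2^{jp}}n,\qquad \mathbb EZ\le C\Big\{n^{-1/2}\sum_{l=j}^{J'}2^{l(p/2-\beta)}+2^{-J'\beta}\Big\}.
$$

*Proof.* Let $h_f^0$ be $h_f$ with $f_k$ and $q_k$ replaced by $f_k^{[j]}$ and $q_k^{[j]}$.

*Step 1: fine scales.* For each $k$, telescope $\int_{g^{[j]}}^g\mathbb I_I\zeta_k\,dz$ along $g^{[j]},\dots,g^{[J']}$. By (3), as $g$ ranges over $\mathcal S_N$, the $l$th link ranges over at most $\exp(C2^{lp})$ functions bounded by $C2^{-l\beta}$.

Since $\mathbb E\sum_iw_i^2\le1/n$, symmetrization and the maximal inequality for finite classes bound its expected uniform deviation under $P_N^G-P$ by $Cn^{-1/2}2^{l(p/2-\beta)}$. The remainder contributes at most $C2^{-J'\beta}$. Averaging over $k$ preserves these bounds.

As $|h_f-h_f^0|\le Cs$, passing to $\widehat P_N$ costs at most $Cs\chi$. Hence $Z=\sup_f|(\widehat P_N-P)(h_f-h_f^0)|$ has the stated mean.

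*Step 2: a common weight for each block.* Fix $Q$, and let $\pi_k,\pi_k'$ be the restrictions of $f_k^{[j]},q_k^{[j]}$ to $Q$. The polynomial of an inactive level lies below $1-c_2t$. Replace it by that constant. This changes neither $h_f^0$ nor $d_{c_2t}(\pi_k,\pi_k')$, and the inactive levels now form one further block. Let $U_k,U_k'$ be the corresponding normalized polynomials.

Put $\ell_Q=1+\log L_Q(f)+\log L_Q(q)$. Intersecting the blocks for $f$ and for $q$ gives at most $C\ell_Q^2$ blocks.

Fix a maximal $1$-separated subset, in the supremum norm on $Q$, of $\{U\in\mathcal P:U\ge1\text{ on }Q\}$. By Lemma C.1(a), each block has representatives $\bar U,\bar U'$ in this subset that are within a factor $c_1$ of all its $U_k,U_k'$, respectively. Their suprema are at most $Ce^{\ell_Q}$. Define

$$
\omega=\mathbb I_Q\,\frac{\mathbb I\{\bar U\wedge\bar U'\le(c_0+1)c_1\}}{\bar U\vee\bar U'} .
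$$

For real numbers $a,U,U'\ge1$, a check of cases gives

$$
\frac{|U\wedge a-U'\wedge a|}a\le\frac{|U-U'|}{U\vee U'}\,\mathbb I\{U\wedge U'\le a\}\le|U\wedge(a+1)-U'\wedge(a+1)| .
$$

Use the left inequality with $a=c_0+1$ and the right with $a=c_2$. On $Q$, every level in the block then satisfies

$$
d_t(\pi_k,\pi_k')\le c_2\,\omega|\pi_k-\pi_k'|,\qquad \omega|\pi_k-\pi_k'|\le c_1d_{c_2t}(\pi_k,\pi_k'). \tag{5}
$$

The first inequality verifies the hypothesis of Lemma C.2. By (3), only finitely many polynomials occur.

*Step 3: all weights at once.* Enumerate the possible pairs $(\bar U,\bar U')$ in increasing order of $\sup_Q(\bar U\vee\bar U')$. At most $(2R+1)^{2D}$ pairs have this supremum at most $R$. So the index $i$ of any pair used in Step 2 satisfies $1+\log i\le C\ell_Q$.

Apply Lemma C.2 to the $i$th pair with $y(1+\log i)$ in place of $y$. For $y\ge2$, the total failure probability is at most $4e^{-y}$. The conclusions are monotone in $y$. Hence they all hold at a random value $y_Q$ that does not depend on $f$ and satisfies $\mathbb Ey_Q^2\le C$.

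*Step 4: summation.* Put $\varepsilon_Q=\chi+\sqrt{y_Q/n}$ and

$$
\bar a=\frac1K\sum_kd_{c_2t}(f_k^{[j]},q_k^{[j]})\le a_{f,c_2t}+Cs .
$$

Apply (4) and (5) within each block, and then sum over blocks and cubes:

$$
|(\widehat P_N-P)h_f^0|\le C\sum_Q\big\{\ell_Q^{5/2}\varepsilon_Q\|\bar a\,\mathbb I_Q\|+t\ell_Q\varepsilon_Q^2\big\}.
$$

By Lemma C.1(b) and Cauchy–Schwarz, uniformly in $f$,

$$
\sum_Q\ell_Q^5\varepsilon_Q^2\le C\Big\{2^{jp}\chi^2+\frac{2^{jp/2}}n\Big(\sum_Qy_Q^2\Big)^{1/2}\Big\}.
$$

Let $\Xi^2$ be a sufficiently large constant multiple of the right side. Its mean is at most $C2^{jp}/n$ by Lemma A.1. Cauchy–Schwarz over the cubes completes the proof. ∎

### C.4. Summation over layers

Now let $0<t\le1$, $I\subset[1-2t,1]$ and $\nu=nt^\gamma$. We claim that, for $\gamma<2$,

$$
\mathbb E\sup_f\Big\{|(\widehat P_N-P)h_f|-\tfrac1{16}\mathcal E_{2c_2t}(f)\Big\}\le Ct\,\psi_K(\nu). \tag{6}
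$$

If $\nu\le1$, this follows from $|h_f|\le2t$, even when $n=0$.

Otherwise put $\sigma=\max\{1/K,\nu^{-1/(2+\gamma)}\}$, and let $j$ be the least integer with $2^{-j\beta}\le t\sigma$. Since $t\sigma\ge t\nu^{-1/\gamma}=n^{-1/\gamma}\ge2^{-J\beta}$, we have $j\le J$. Apply Proposition C.3 with $2t$ in place of $t$ and $J'=J$. Then

$$
\mathbb E\Xi^2\le C(\nu\sigma^\gamma)^{-1}\le C\sigma^2 .
$$

By (2),

$$
\Xi\|a_{f,2c_2t}\|\le\tfrac1{16}\mathcal E_{2c_2t}(f)+Ct(\Xi/K+\Xi^2).
$$

The sum that bounds $\mathbb EZ$ decreases geometrically. So the left side of (6) is at most

$$
Ct\sigma(\nu\sigma^\gamma)^{-1/2}+Ct\nu^{-1/\gamma}\le Ct\,\psi_K(\nu).
$$

For $\gamma\ge2$, we need (6) only with $t=1$. For $n>1$, take $j=0$ and let $J'$ be the least integer with $2^{J'p}\ge n$. Proposition C.3 then gives (6), with an extra factor $\log(2N)$ if $\gamma=2$.

By admissibility, the excess risk of either minimizer is at most $CN^{-1/\gamma}$ plus the absolute error of its centered objective. The first term is harmless, because $N^{-1/\gamma}\le\psi_K(N)\le\Psi_N(1)$. We bound the second in three cases.

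*The original objective.* Under (A2′), apply (6) once, with $t=1$ and $n=NG_\star$.

*The one-sided objective, $\gamma<2$.* Use the layers $I_l=(1-2^{1-l},1-2^{-l}]$, $l\ge0$. Each contributes two contrasts of effective size $n(2^{-l})$. Summing (6) and using (2),

$$
\mathbb E\,\mathcal E(\widetilde f_N)\le\tfrac12\mathbb E\,\mathcal E(\widetilde f_N)+C\sum_{l\ge0}\Psi_N(2^{-l}).
$$

Since $\Psi_N(t)\le t$ and $\Psi_N^\star\ge1/N$, the sum is at most $C\Psi_N^\star\log(2N)$.

*The one-sided objective, $\gamma\ge2$.* Here $\Psi_N(t)=\min\{t,n(t)^{-1/\gamma}\}$. We may assume $t_0:=2\Psi_N^\star\le1$, and then $n(t_0)^{-1/\gamma}\le\Psi_N^\star$. The interval $(1-t_0,1]$ contributes at most $4t_0$. For $[-1,1-t_0]$, apply (6) with $t=1$ and $n=n(t_0)$. ∎

## Appendix D. Lower Bound and Explicit Rates

### D.1. Proof of the lower bound in Theorem 4.2

Again take $M=1$. Fix $t\in(0,1]$, and put $n=n(t)$, $\nu=nt^\gamma$ and $\Lambda(u)=\min(u,1-u)$. By (L), $K^{-1}\sum_k\Lambda(\tau_k)^2\ge\lambda^2/12$.

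*Step 1: reduction to testing.* Let $X$ be uniform. Fix a nonzero smooth function $0\le\varphi\le1$ with compact support in $(0,1)^p$. Given $s\in(0,t]$, divide the cube into $S_0=\lceil s^{-1/\beta}\rceil^p$ equal cubes, and let $\varphi_i$ be the rescaled copy of $\varphi$ on the $i$th.

For $\vartheta\in\{-1,1\}^{S_0}$, put $\varphi_\vartheta=\sum_i\vartheta_i\varphi_i$. For a small enough constant $b_0\le1/3$, every $b_0s\varphi_\vartheta$ satisfies the Hölder condition with constant $B$.

The laws below have $V\in[1-t,1]$. Each observation is then a function of $(C,X,V\mathbb I\{\log C\ge1-t\})$. Suppose that changing one sign gives laws of $(X,V)$ with Hellinger affinity at least $1-\mathsf h$, where $n\mathsf h\le1/2$. The two laws of the observed sample then have affinity at least $(1-n\mathsf h/N)^N\ge1/2$. Their total variation distance is therefore at most $7/8$.

Suppose also that, for any predictor, the excess risks on one cube under its two signs sum to at least $\Delta/S_0$. Averaging over $\vartheta$, as in Assouad's lemma, bounds the minimax risk below by $\Delta/16$.

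*Step 2: the case $\gamma\ge2$ or $\nu\le1$.* Take $s=\min\{t,(2n)^{-1/\gamma}\}$ and

$$
V=1-t/2+b_0s\varphi_\vartheta(X).
$$

All conditional quantiles equal this function, which lies in $\mathcal H$. We may take $\mathsf h=1/S_0\le s^\gamma$. Since

$$
\rho_\tau(v-y)+\rho_\tau(v'-y)\ge\Lambda(\tau)|v-v'|,
$$

we obtain $\Delta\ge cs\ge c'\Psi_N(t)$.

*Step 3: the case $\gamma<2$ and $\nu>1$.* Set

$$
\sigma=\max\{1/K,\nu^{-1/(2+\gamma)}\},\qquad s=t\sigma,\qquad \epsilon=\tfrac14(\nu\sigma^\gamma)^{-1/2}\le\frac\sigma4,\qquad S=\frac{b_0s}{4\epsilon}\ge b_0t .
$$

Let $E=[0,1]\cap\bigcup_k[\tau_k-\epsilon,\tau_k+\epsilon]$. If $\sigma=1/K$, then $S|E|\le2KS\epsilon\le b_0t$. Otherwise $\epsilon=\sigma/4$, and again $S|E|\le S=b_0t$.

Let $\Theta$ be continuous and piecewise linear, with $\Theta(0)=1-t$, slope $S$ on $E$ and slope $b_0t$ elsewhere. It maps $[0,1]$ into $[1-t,1]$. With $U$ uniform on $[0,1]$ and independent of $X$, put

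$$
V=\Theta\{U+\epsilon\varphi_\vartheta(X)\Lambda(U)\}.
$$

The inner map is an increasing bijection of $[0,1]$ that moves each $\tau_k$ by at most $\epsilon$. Hence

$$
q_k=\Theta(\tau_k)+S\epsilon\Lambda(\tau_k)\varphi_\vartheta\in\mathcal H .
$$

The conditional densities of $\Theta^{-1}(V)$ lie between $(1+\epsilon)^{-1}$ and $(1-\epsilon)^{-1}$. So we may take $\mathsf h=2\epsilon^2/S_0$, and then $n\mathsf h\le2\epsilon^2\nu\sigma^\gamma=1/8$.

The conditional density of $V$ is at least $1/(2S)$ on the common support $[\Theta(0),\Theta(1)]$. Projecting a prediction onto this interval can only reduce its risk. Within it, the conditional excess risk at level $k$ is at least $(f_k-q_k)^2/(4S)$.

At a point $x$ of the $i$th cube, the two signs therefore give a total of at least $S\epsilon^2\Lambda(\tau_k)^2\varphi_i(x)^2/2$. Averaging over $k$ and $x$,

$$
\Delta\ge cS\epsilon^2\ge c't\sigma^{1-\gamma/2}\nu^{-1/2}=c'\Psi_N(t).
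$$

Taking the supremum over $t$ completes the proof. ∎

### D.2. Proof of Corollary 4.3

(a) Here $n(t)\ge NG_\star$. For $\gamma>2$, this gives $\Psi_N(t)\le\psi_K(NG_\star)$. For $\gamma<2$, the function $\nu^{2/(2+\gamma)}\psi_K(\nu)$ is nondecreasing, so

$$
\Psi_N(t)\le t^{(2-\gamma)/(2+\gamma)}\psi_K(NG_\star),
$$

which is summable over dyadic $t$. Conversely, a censoring law with $\mathbb P(C\ge1)=\mathbb P(C\ge e^M)=G_\star$ has $\Psi_N(1)=\psi_K(NG_\star)$.

(b) Put $t_\star=N^{-1/(\alpha+\gamma)}$. For $t\le t_\star$, we have $\Psi_N(t)\asymp t$. On $[t_\star,1]$, the function $\Psi_N$ is comparable to the maximum of at most two power functions of $t$. Each is largest at an endpoint, so $\Psi_N^\star\asymp t_\star+\psi_K(N)$.

For $\gamma<2$, the two exponents are $(2-\gamma-\alpha)/2$ and $(2-\gamma-2\alpha)/(2+\gamma)$. If neither vanishes, the dyadic sum in Theorem 4.2 is bounded by geometric series and has the order of $\Psi_N^\star$. ∎

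## Appendix E. Architecture Bounds: Proof of Theorem 4.4

Let $q\in\mathcal H^K$ be ordered, and put $\epsilon=\min(M,2^{-J\beta})$. It suffices to find a network with values in $[-M,M]$ that is uniformly within $\epsilon$ of $q$. Its outputs then lie in $\mathcal S_N$, and the CNQ output module makes them ordered.

Put $q_k'=\{1-\epsilon/(2M)\}q_k+k\epsilon/(4K)$. Then

$$
|q_k'-q_k|\le3\epsilon/4,\qquad |q_k'|\le M-\epsilon/4,\qquad q_k'-q_{k-1}'\ge\epsilon/(4K).
$$

The output module adds cumulative softplus increments to a base output. It maps the raw targets

$$
r_1=q_1',\qquad r_k=\log\{\exp(q_k'-q_{k-1}')-1\}\quad(k\ge2)
$$

to $q'$. With $\beta'=\min(\beta,1)$, each $r_k$ has $C^{\beta'}$ norm at most $CK/\epsilon$. Softplus is one-Lipschitz, so it suffices to approximate each $r_k$ within $\epsilon/(4K)$.

We use Corollary 2.4 of Yang and Zhou (2025). Shallow ReLU networks with width $W$, normalized inner weights and total absolute output weight $A$ approximate the unit $C^{\beta'}$ ball uniformly within

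$$
C\max\{W^{-\beta'/p},\ A^{-2\beta'/(p+3-2\beta')}\}.
$$

Thus $W$ and $A$ polynomial in $K/\epsilon$ suffice.

*Trans-CNQ and TransKAN-CNQ.* Set the attention and feedforward maps to zero. The shallow-ReLU subclass lemma in the appendix of [H] shows that the resulting Trans-CNQ networks contain every shallow ReLU network in coordinates that are fixed bi-Lipschitz functions of $x_1,\dots,x_p$. This change of coordinates alters $C^{\beta'}$ norms by at most a constant factor. Since the feedforward maps vanish, the same networks belong to TransKAN-CNQ.

*KAN-CNQ.* Cubic splines contain the affine functions, so the first layer can form the bounded ridge variables of a shallow network exactly. A second-layer cubic spline with $W'$ equal cells approximates ReLU on their range within $C/W'$. The added error is at most $CA/W'$, so a polynomial grid size suffices. ∎

## References

Ausset, G., Clémençon, S. and Portier, F. (2019). Empirical risk minimization under random censorship: theory and practice. arXiv:1906.01908.

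Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR-Izv.* 7.

Gill, R. (1983). Large sample behaviour of the product-limit estimator on the whole line. *Ann. Statist.* 11.

Gneiting, T. and Ranjan, R. (2011). Comparing density forecasts using threshold- and quantile-weighted scoring rules. *J. Bus. Econom. Statist.* 29.

Goldberg, Y. (2019). Hoeffding-type and Bernstein-type inequalities for right censored data. arXiv:1903.01991.

[H] Huang, S., Qu, Z., Hua, Z., Shen, G., Tang, R. and Zhu, H. (2026). Non-crossing deep quantile regression for distributional survival prediction. arXiv:2608.16864.

Jia, Y. and Jeong, J.-H. (2022). Deep learning for quantile regression under right censoring: DeepQuantreg. *Comput. Statist. Data Anal.* 165.

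Kolmogorov, A. N. and Tikhomirov, V. M. (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14.

Kunkel, L., Trabs, M. and Gneiting, T. (2026). Minimax theory for distributional regression under a general class of multivariate scoring rules. arXiv:2612.00385.

Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *COLT*.

Madrid Padilla, C. M., Madrid Padilla, O. H. and Chatterjee, S. (2025). Risk bounds for distributional regression. arXiv:2505.09075.

Madrid Padilla, O. H., Tansey, W. and Chen, Y. (2022). Quantile regression with ReLU networks: estimators and minimax rates. *J. Mach. Learn. Res.* 23.

Pearce, T., Jeong, J.-H., Jia, Y. and Zhu, J. (2022). Censored quantile regression neural networks for distribution-free survival analysis. arXiv:2205.13496.

Peng, L. and Fine, J. P. (2009). Competing risks quantile regression. *J. Amer. Statist. Assoc.* 104.

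Pic, R., Dombry, C., Naveau, P. and Taillardat, M. (2023). Distributional regression and its evaluation with the CRPS: bounds and convergence of the minimax risk. *Int. J. Forecast.* 39.

Shen, G., Dai, R., Wu, G., Luo, S., Shi, C. and Zhu, H. (2025). Deep distributional learning with non-crossing quantile network. arXiv:2504.08215.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Yang, Y. and Zhou, D.-X. (2025). Optimal rates of approximation by shallow ReLU$^k$ neural networks and applications to nonparametric regression. *Constr. Approx.*

Ying, Z., Jung, S. H. and Wei, L. J. (1995). Survival analysis with median regression models. *J. Amer. Statist. Assoc.* 90.
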